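# The Saving Barrier under a Concave Utility and an Ornstein–Uhlenbeck Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household has a constant income, cannot borrow, earns no interest, and discounts at an Ornstein–Uhlenbeck rate with a positive long-term yield. Under linear utility it is known to save exactly when the rate is below a barrier $r^*>0$. We ask which barriers a strictly concave $C^1$ utility $u$ with $u'(\infty)=0$ can produce. A household without wealth saves exactly below a level $\beta(u)\in[0,r^*)$. The barriers of smooth utilities with $u''<0$ form precisely the interval $(0,r^*)$, whereas a single jump of $u''$ can bring the barrier down to $0$. For utilities with convex $u'$ we identify the sharp positive lower bound. For power utility with small risk aversion $\gamma$, the distance to $r^*$ is of exact order $\sqrt\gamma$.

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 91B42, 60G40.

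## 1 Introduction

Irving Fisher explained interest by the "impatience to spend income and opportunity to invest it". If savings earn nothing and impatience is constant, the comparison is simple: a household with a constant income has a reason to save only if its discount rate is negative.

A random discount rate changes this rule. Eisenberg [7] maximised expected discounted consumption under an Ornstein–Uhlenbeck rate. She found that everything is saved until the rate reaches a strictly positive barrier $r^*$, and that everything is then spent at once. The effect is related to the option to wait of Ingersoll and Ross [14]. Bounded consumption rates, other discount processes and Brownian wealth are treated in [3, 8, 9, 10], always with a linear reward.

Does the positive barrier survive when the household wishes to smooth its consumption, and how far can the utility function move it? The literature on concave utility does not seem to contain this question. In discrete time, Ma, Stachurski and Toda [15] prove existence, monotonicity and stability results under stochastic discounting, and Toda [16] studies concavity of the consumption function. The related storage model of Deaton and Laroque [6] is extended to random interest rates in [12]. In continuous time, saving at the borrowing limit is analysed in [1, 2] for a constant discount rate and a two-state income. With a diffusing discount rate, the problem has two state variables and a state constraint, and the explicit calculations of [7] are no longer available.

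In this paper we determine the set of possible barriers for strictly concave $C^1$ utilities with $u'(\infty)=0$. It is $[0,r^*)$. In particular, $r^*$ is the smallest rate above which no such household saves, whatever its utility and wealth. The lower endpoint is more delicate. The barrier is strictly positive whenever $u''$ exists and is negative at the income level, but it can be exactly zero if $u''$ jumps there. We also order the barriers of smooth Inada utilities by the ratio of prudence to risk aversion, and we prove a square-root law at risk neutrality. We do not obtain a closed formula for the barrier of a given utility.

Section 2 introduces the model, constructs the marginal value of wealth and proves a comparison principle for it. Section 3 derives the optimal strategy and locates the barrier. The main result is Proposition 3.7, which is followed by an example.

## 2 The Model

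Let $W$ be a standard Brownian motion with augmented filtration $\{\mathcal F_t\}$, and let
$$dr_t=a(\tilde b-r_t)\,dt+\tilde\sigma\,dW_t,\qquad r_0=r,\qquad U_t=\int_0^tr_s\,ds,\qquad D_t=e^{-U_t},$$
where $a,\tilde\sigma>0$. As in [7], we assume throughout that the long-term yield
$$b:=\tilde b-\frac{\tilde\sigma^2}{2a^2}$$
is positive, and we put $\sigma=\tilde\sigma/\sqrt{2a}$. The first time at which $\{r_t\}$ hits $\ell$ is denoted by $\tau_\ell$. Any expression containing the factor $D_\tau$ is zero on $\{\tau=\infty\}$.

The household has initial capital $x\ge0$ and income rate $\mu>0$. A progressively measurable process $c\ge0$ is *admissible* if
$$X^c_t=x+\mu t-\int_0^tc_s\,ds\ge0\qquad\text{for all }t.$$
The aim is to maximise $\mathbb E\int_0^\infty D_t\,u(c_t)\,dt$.

A *utility* is an increasing, strictly concave $u\in C^1(0,\infty)$ with $u'(\infty)=0$. We set $u(0)=u(0+)\ge-\infty$ and normalise $u(\mu)=0$, $u'(\mu)=1$. We call $u$

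- *regular* if $u\in C^\infty$, $u''<0$ and $u'(0+)=\infty$;
- *prudent* if $u'$ is convex.

Since $U_t=(r-r_t)/a+\tilde bt+\tilde\sigma W_t/a$, Girsanov's theorem gives
$$\mathbb E[D_\tau H]=\mathbb E_Q\big[e^{-b\tau+(r_\tau-r)/a}H;\ \tau<\infty\big]\tag{1}$$
for stopping times $\tau$ and $\mathcal F_\tau$-measurable $H\ge0$. Under $Q$, the rate is an Ornstein–Uhlenbeck process with long-term mean $\hat b=\tilde b-\tilde\sigma^2/a^2$. Hence, for every $k\ge0$,
$$\mathbb E\big[D_te^{k|r_t|}\big]\le C_k\,e^{C_k|r|-bt}.\tag{2}$$
It follows that $\nu=D_t\,dt\otimes d\mathbb P$ is a finite measure, that $D_t=\int_t^\infty D_sr_s\,ds$, and that $\mathbb E\sup_tD_t<\infty$. Below, "a.e." refers to $\nu$.

### 2.1 The function $\psi$

We first recall the linear problem. Let $Lf=\frac{\tilde\sigma^2}2f''+a(\tilde b-r)f'-rf$. Integration by parts shows that
$$f(r)=e^{-r/a}\int_0^\infty z^{b/a-1}\exp\Big(\frac{z(r-\hat b)}\sigma-\frac{z^2}2\Big)dz$$
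solves $Lf=0$. We have $(\log f)''>0$, and $(\log f)'$ increases from $-1/a$ to $\infty$. So $f$ has a unique minimum point $r^*$. It is positive because $r^*f(r^*)=\frac{\tilde\sigma^2}2f''(r^*)>0$. Put
$$\psi(r)=\frac{f(r\wedge r^*)}{f(r^*)},\qquad\rho^*_t=r_t\mathbf 1_{\{r_t>r^*\}}.$$
Then $\psi\in C^1$, $1\le\psi(r)\le e^{(r^*-r)^+/a}$, and $L\psi=-r\mathbf 1_{\{r>r^*\}}$ for $r\neq r^*$. Itô's formula and (2) yield
$$D_t\psi(r_t)=\mathbb E\Big[\int_t^\infty D_s\rho_s^*\,ds\,\Big|\,\mathcal F_t\Big].\tag{3}$$
Thus $\mathbb ED_\tau\le\psi(r)$ for all stopping times $\tau$, with equality for $\tau=\tau_{r^*}$ if $r\le r^*$.

**Remark 2.1.** For a cumulative consumption $C_t\le x+\mu t$, formula (3) gives
$$\mathbb E\int D_t\,dC_t\le\mathbb E\int D_t\psi(r_t)\,dC_t=\int\rho^*_tC_t\,d\nu\le\int\rho_t^*(x+\mu t)\,d\nu.$$
Equality holds for the strategy with barrier $r^*$, so $r^*$ is the optimal barrier in the problem of [7]. The arXiv version of [7] uses $b$ in place of $\hat b$ as the mean under $Q$. The barrier calculated there must therefore be lowered by $\tilde\sigma^2/(2a^2)$.

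### 2.2 The function $P$

For $y>0$, let $I(y)$ be the maximiser of $u(c)-yc$ over $c\ge0$. A household that values wealth at $y$ saves at the rate
$$S_u(y)=\mu-I(y).$$
More generally, a *saving function* is a continuous non-decreasing $S:(0,\infty)\to\mathbb R$ whose only zero is $1$ and which satisfies $S(y)\le Ky$ for some $K$. We put $S(0)=S(0+)\ge-\infty$.

Let $\mathcal R$ be the set of progressively measurable $\rho$ with $0\le\rho_t\le r_t^+$. For $\rho\in\mathcal R$, define a continuous process $p^\rho$ by
$$D_tp_t^\rho=\mathbb E\Big[\int_t^\infty D_s\rho_s\,ds\,\Big|\,\mathcal F_t\Big].$$
Then $Dp^\rho+\int_0^\cdot D\rho\,ds$ is a uniformly integrable martingale. Write $\bar p$ for the process belonging to $\rho_t=r_t^+$. We have $p^\rho\le\bar p$ and $1\le\bar p_t\le Ce^{C|r_t|}$, so $\bar p\in L^2(\nu)$. By Fubini's theorem,
$$xp_0^\rho+\int p^\rho g\,d\nu=\int\rho_t\Big(x+\int_0^tg_s\,ds\Big)d\nu\tag{4}$$
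for progressively measurable $g$ with $g\ge0$ or $g\bar p\in L^1(\nu)$.

We call $(\rho,p,X)$ a *solution for $(S,r,x)$* if $\rho\in\mathcal R$ and
$$p=p^\rho>0,\qquad X_t=x+\int_0^tS(p_s)\,ds\ge0,\qquad\rho X=0\ \text{ a.e.}$$
Two consequences will be used repeatedly. First, for every stopping time $\tau$,
$$p_0\ge\mathbb E[D_\tau p_\tau],\quad\text{with equality if }X>0\text{ a.e. on }(0,\tau).\tag{5}$$
Second, $X$ is non-negative and continuously differentiable. Hence $X_t=0$ with $t>0$ implies $p_t=1$.

We construct solutions by duality. This approach to borrowing constraints is due to He and Pagès [13] and El Karoui and Jeanblanc-Picqué [11]. The restriction $\rho\le r^+$, which provides compactness, is modelled on the Lewy–Stampacchia inequality for obstacle problems.

**Lemma 2.2.** *Let $S$ be a saving function and $\Phi(y)=\int_1^yS(z)\,dz$. For every $(r,x)$ there is a solution with $\Phi(p)\in L^1(\nu)$.*

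*Proof.* The function $\Phi$ is convex and non-negative. Consider
$$\mathcal J(\rho)=xp_0^\rho+\int\Phi(p^\rho)\,d\nu$$
on $\mathcal R$, which is a bounded, closed and convex subset of $L^2(\nu)$. Note that $\mathcal J(r^+)<\infty$. The estimate $\int|p^\rho-p^{\rho'}|\,d\nu\le\int t|\rho_t-\rho'_t|\,d\nu$ and Fatou's lemma show that $\mathcal J$ is lower semicontinuous. Being convex, it has a minimiser $\rho$. Let $p=p^\rho$.

Suppose that $\mathcal J(\rho')<\infty$, and let $p'=p^{\rho'}$. Monotone convergence of difference quotients shows that $S(p)(p'-p)$ is integrable, with $0\cdot\infty=0$, and that
$$x(p_0'-p_0)+\int S(p)(p'-p)\,d\nu\ge0.$$
Take $\rho'=r^+$. On $\{p\le1/2\}$ we have $\bar p-p\ge\bar p/2$, and elsewhere $|S(p)|\le C\bar p$. Hence $S(p)\bar p\in L^1(\nu)$. Thus $X=x+\int_0^\cdot S(p_s)\,ds$ is well defined, and (4) gives
$$\int(\rho'-\rho)X\,d\nu\ge0\qquad\text{whenever }\mathcal J(\rho')<\infty.\tag{6}$$

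Choose $\rho'=\rho+(r^+-\rho)\mathbf 1_{\{X<0\}}$. This is allowed because $p\le p'\le\bar p$. By (6), $\rho=r^+$ a.e. on $\{X<0\}$.

Fix $t$ and let $\tau=\inf\{s\ge t:p_s\ge1\}$. On the event $\{X_t<0,\ p_t<1\}$ we have $X<0$ on $[t,\tau)$, and therefore
$$D_tp_t=\mathbb E\Big[\int_t^\tau D_sr_s^+\,ds+D_\tau\,\Big|\,\mathcal F_t\Big]\ge D_t.$$
So this event is null. Hence $S(p)\ge0$ a.e. on $\{X<0\}$, which implies $X\ge0$. Moreover $p>0$: once zero, the non-negative supermartingale $Dp$ would remain zero, and $X$ would become negative.

Finally, let $\tau^n=\inf\{t:p_t\le1/n\}$ and $\rho'_t=\rho_t-\frac12\rho_t\mathbf 1_{\{t<\tau^n\}}$. Then $1/(2n)\le p'\le p$ before $\tau^n$, and $p'=p$ afterwards. So (6) applies and gives $\rho X=0$ a.e. before $\tau^n$. Since $\tau^n\to\infty$, the proof is complete. $\square$

**Lemma 2.3.** *For $i=1,2$, let $(\rho^i,p^i,X^i)$ be a solution for $(S_i,r^i,x^i)$, both driven by the same $W$, and let $x^1\le x^2$.*

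*(a) If $\tau$ is a stopping time such that $p^1<p^2$ and $S_1(p^1)\le S_2(p^2)$ on $[0,\tau)$, then $p_0^2=\mathbb E[D^2_\tau p^2_\tau]$.*

*(b) If $S_1\le S_2$, then $p^2_0\le e^{(r^1-r^2)^+/a}\,p_0^1$.*

*Proof.* (a) We have $X^1\le X^2$ on $[0,\tau)$. If $X^2_t=0$ for some $t\in(0,\tau)$, then also $X_t^1=0$. This gives $p^1_t=p_t^2=1$, which is excluded. Now apply (5).

(b) Use (a) with $\tau=\inf\{t:p_t^2\le p_t^1\}$. Since $D_t^2/D^1_t=\exp\big((r^1-r^2)(1-e^{-at})/a\big)$, the claim follows from (5) for $p^1$. $\square$

By (b), all solutions for $(S,r,x)$ have the same initial value $P(r,x):=p_0$. The function $P$ is continuous in $r$ and non-increasing in $r$, $x$ and $S$. Put
$$q(r)=P(r,0).$$
Replacing $(S,X)$ by $(\lambda S,\lambda X)$ with $\lambda>0$ shows that $S$ and $\lambda S$ have the same function $q$.

Conditionally on $\mathcal F_t$, a solution shifted by $t$ is a solution for $(S,r_t,X_t)$. Hence
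$$p_t=P(r_t,X_t)\ \text{ a.s. for each }t,\qquad p_t\le q(r_t)\ \text{ for all }t\text{ a.s.}\tag{7}$$

**Lemma 2.4.** *(a) We have $1\le q\le\psi$.*

*(b) Let $\tau$ be a finite stopping time, let $h\in(0,1]$, and let $\theta\in(0,1)$ be $\mathcal F_\tau$-measurable. On the event $\{X_\tau\le h|S(\theta)|\}$,*
$$p_\tau\ge\theta\big(1-h|r_\tau|-Ch^{3/2}\big),$$
*where $C$ depends only on $a,\tilde b,\tilde\sigma$.*

*Proof.* (a) If $x=0$ and $p_0<1$, then $X$ becomes negative at once. So $q\ge1$. For $\tau=\inf\{t:p_t\le1\}$, formula (5) gives $p_0\le\mathbb ED_\tau\le\psi(r)$.

(b) Let $\tau'=\inf\{t\ge\tau:p_t\ge\theta\}$. On the given event, $X\ge0$ forces $\tau'\le\tau+h$. Therefore
$$p_\tau\ge\theta\,\mathbb E\big[D_{\tau'}/D_\tau\mid\mathcal F_\tau\big]\ge\theta\Big(1-\mathbb E\Big[\int_\tau^{\tau+h}|r_s|\,ds\,\Big|\,\mathcal F_\tau\Big]\Big).$$
It remains to use $\mathbb E|r_s|\le|r|+C\sqrt s$ for $s\le1$. $\square$

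## 3 The Optimal Strategy

Define the *saving barrier* by
$$\beta(S)=\inf\{r:q(r)=1\},\qquad\beta(u)=\beta(S_u).$$
Lemma 2.4(a) gives $\beta\le r^*$. Also $\beta\ge0$. Otherwise, start with $x=0$ and $r\in(\beta,0)$. Until the rate leaves $(\beta,0)$, we have $p\le1$ by (7), hence $X=0$ and $p=1$. The supermartingale $Dp$ would then be strictly increasing on this time interval, which is impossible.

Lemma 2.3 and the scale invariance of $q$ show that
$$S_1\le\lambda S_2\ \text{ for some }\lambda>0\quad\Longrightarrow\quad\beta(S_1)\ge\beta(S_2).\tag{8}$$
If $X_t=0$ with $t>0$, then $q(r_t)=p_t=1$ a.s. Hence
$$X_t>0\quad\text{a.e. on }\{r_t<\beta\}.\tag{9}$$

**Proposition 3.1.** *For every utility $u$, the optimal strategy is a.e. unique. It is given by $c_t^*=I(p_t)=c^*(r_t,X_t)$, where $c^*(r,x)=I(P(r,x))$. If $r<\beta(u)$, then $c^*(r,0)<\mu$. If $r\ge\beta(u)$, then $c^*(r,x)\ge c^*(r,0)=\mu$ for all $x\ge0$.*

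*Proof.* Take the solution for $S_u$ from Lemma 2.2. We have $u(c)\le\Phi(y)+y(c-\mu)$, with equality exactly for $c=I(y)$.

If $c$ is admissible, then $c\bar p\in L^1(\nu)$ by (4) and (2). In particular $u(c)^+$ is integrable. A second application of (4) gives
$$\int u(c)\,d\nu\le\int\Phi(p)\,d\nu+xp_0-\int\rho X^c\,d\nu\le\mathcal J(\rho).$$
Equality holds throughout exactly when $c=I(p)$ a.e. The remaining statements follow from (7) and the definition of $\beta$. $\square$

### 3.1 The upper endpoint

Let $\chi_\ell$ be the solution of $L\chi_\ell=0$ with $\chi_\ell(\ell)=1$ and $\chi_\ell'(\ell)=0$. Then $\chi_{r^*}=\psi$ on $(-\infty,r^*]$. Uniformly in $\ell\in[0,r^*]$,
$$\chi_\ell(\ell-z)=1+\frac{\ell}{\tilde\sigma^2}z^2+O(z^3)\qquad(z\downarrow0).\tag{10}$$

**Lemma 3.2.** *For every saving function, $q\ge\chi_\beta$ on $(-\infty,\beta]$, and $\beta<r^*$.*

*Proof.* Let $\ell<r<\beta$, $x=0$ and $\tau=\tau_\ell\wedge\tau_\beta$. By (5), (7) and (9), $q(r)\le\mathbb E[D_\tau q(r_\tau)]$. Every solution of $Lg=0$ satisfies $g(r)=\mathbb E[D_\tau g(r_\tau)]$. Choose $g$ with $g(\beta)=0$ and $g'(\beta)=-1$. Then $g(r)=g(\ell)\,\mathbb E[D_\tau;\tau_\ell<\tau_\beta]$. So $g(\ell)>0$ and
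$$1-\chi_\beta(r)\le q(r)-\chi_\beta(r)\le\big(q(\ell)-\chi_\beta(\ell)\big)\frac{g(r)}{g(\ell)}.$$
Dividing by $\beta-r$ and letting $r\uparrow\beta$ gives $q(\ell)\ge\chi_\beta(\ell)$.

For the second claim, start at $(r,0)$ with $r<\beta$, and put
$$Z_t=D_t\big(\psi(r_t)-p_t\big)\ge0,\qquad\zeta=\inf\{t>0:X_t=0\}.$$
Since $p_0>1$, we have $\zeta>0$. By (3), the process $Z_{t\wedge\zeta}+\int_0^{t\wedge\zeta}D_s\rho_s^*\,ds$ is a martingale. Hence $Z_{\cdot\wedge\zeta}$ is a supermartingale and
$$Z_0\ge\mathbb E\int_0^\zeta D_s\rho^*_s\,ds.\tag{11}$$
If $\beta=r^*$, the first claim gives $Z_0=0$. Then $p_t=\psi(r_t)\ge1$ up to $\zeta$, so $X$ does not decrease and $\zeta=\infty$. Now (11) reads $0\ge\psi(r)$, a contradiction. $\square$

**Lemma 3.3.** *Let $v_\gamma$ be the power utility with $v_\gamma'(c)=(c/\mu)^{-\gamma}$. There are $K_1,K_2>0$ such that, for all small $\gamma>0$,*
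$$K_1\sqrt\gamma\le r^*-\beta(v_\gamma)\le K_2\sqrt\gamma.$$

*Proof.* Here $S(y)=\mu(1-y^{-1/\gamma})$. Put $\alpha=r^*/\tilde\sigma^2$.

*Upper bound.* Start at $(r^*-z,0)$ with $0<z\le1$, and let $\tau=\tau_{r^*}$. Since $X_\tau\le\mu\tau$, Lemma 2.4(b) applies with $h=\gamma$ and
$$\theta=(1+\tau/\gamma)^{-\gamma}\ge1-\gamma\log(1+\tau/\gamma).$$
Together with (5), it gives
$$q(r^*-z)\ge(1-C\gamma)\Big(\psi(r^*-z)-\gamma\,\mathbb E\big[D_\tau\log(1+\tau/\gamma)\big]\Big).$$
Under $Q$, the drift of the rate is bounded below before $\tau$. Comparison with a Brownian motion with constant drift yields $Q(\tau>t)\le Cz/\sqrt t$ for $t\le1$. Also, $\log(1+t/\gamma)\le t\log(1+1/\gamma)$ for $t\ge1$. So (1) implies
$$\mathbb E\big[D_\tau\log(1+\tau/\gamma)\big]\le C\,\mathbb E_Q\log\Big(1+\frac{\tau\wedge1}\gamma\Big)\le C\int_0^1\frac{z\,dt}{\sqrt t\,(\gamma+t)}\le\frac{Cz}{\sqrt\gamma}.$$
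For $z=K\sqrt\gamma$, we obtain from (10) that
$$q(r^*-z)\ge1+\gamma(\alpha K^2-CK-C)+o(\gamma),$$
with $C$ independent of $K$. For a large fixed $K$ and all small $\gamma$, the right side exceeds $1$.

*Lower bound.* Suppose that $r^*-\beta(v_\gamma)=o(\sqrt\gamma)$ along a sequence $\gamma\to0$, and start at $(r^*-\sqrt\gamma,0)$. Lemma 3.2 and (10) give $Z_0=o(\gamma)$. By the maximal inequality for supermartingales,
$$\gamma^{-1}\sup_{t\le\gamma\wedge\zeta}\big(\psi(r_t)-p_t\big)\to0\quad\text{in probability.}$$
The process $B_t=(r_{\gamma t}-r^*)/\sqrt\gamma$ converges in law to $-1+\tilde\sigma W_t$. Put $G_t=\mu\big(1-e^{-\alpha(B_t^-)^2}\big)$. By (10),
$$\sup_{t\le1\wedge(\zeta/\gamma)}|S(p_{\gamma t})-G_t|\to0\quad\text{in probability.}$$
The variable $\inf_{0<t\le1}t^{-1}\int_0^tG_s\,ds$ converges in law to a strictly positive limit, because the limit of $G$ is continuous, non-negative and positive at $0$. Since $X_{\gamma t}=\gamma\int_0^tS(p_{\gamma s})\,ds$, it follows that $\mathbb P(\zeta>\gamma)\to1$. Now (11) and Fatou's lemma give
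$$\liminf Z_0/\gamma\ge r^*\int_0^1\mathbb P(\tilde\sigma W_t>1)\,dt>0,$$
a contradiction. $\square$

### 3.2 The lower endpoint

The next proof compares two orders of magnitude. If the barrier were zero, a household starting at $(0,0)$ with a nearly linear $S$ would have expected wealth $o(T^{5/2})$ at time $T$. The negative excursions of the rate, however, call for savings of order $T^{5/2}$.

**Lemma 3.4.** *If the saving function $S$ is differentiable at $1$ with $S'(1)>0$, then $\beta(S)>0$.*

*Proof.* By scaling we may assume $S'(1)=1$. Suppose that $q(0)=1$. Start at $(0,0)$ and put $w=p-1$, so that $w_0=0$. Let $T\le1/3$. All times below lie in $[0,3T]$, and the constants do not depend on $T$. Only those written $C_\varepsilon$ depend on the parameter $\varepsilon$ of Step 2.

*Step 1: moment bounds.* By (7) and Lemma 2.3(b), $w_t^+\le e^{r_t^-/a}-1$. Hence $\|w_t^+\|_4\le C\sqrt T$. Since $S(1+w)\le Cw^+$, also $\|X_t\|_4\le CT^{3/2}$.

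Choose $z_0\in(0,1/2)$ such that $|S(1-2z)|\ge z$ for $0\le z\le z_0$. On $\{0<X_t\le z_0T\}$, apply Lemma 2.4(b) with $h=T$ and $\theta=1-2X_t/T$. This gives
$$w_t^-\le CX_t/T+T|r_t|+CT^{3/2}.\tag{12}$$
The bound also holds on $\{X_t=0\}$, where $w_t=0$, and on $\{X_t>z_0T\}$, since $w_t^-\le1$. Thus $\|w_t\|_4\le C\sqrt T$.

The process $w_t-\int_0^t(r_s+r_sw_s-\rho_s)\,ds$ is a local martingale. It is a martingale because $0<p_t\le\psi(r_t)$ and $0\le\rho_t\le r_t^+$. Since $\mathbb E|r_sw_s|\le CT$, we obtain for $s\le t$ and $A\in\mathcal F_s$
$$\mathbb E[\mathbf 1_A(w_t-w_s)]\le\int_s^t\mathbb E[\mathbf 1_Ar_v]\,dv+CT^2.\tag{13}$$
Put $Y_t=\int_0^tw_s\,ds$. As $\mathbb Er_v\le CT$, inequality (13) gives $\mathbb EY_t\le CT^3$.

*Step 2: $Y$ is small.* For every $\varepsilon>0$ we have
$$S(1+w)\le w+\varepsilon|w|+C_\varepsilon w^4\qquad\text{for all }w>-1.$$
Therefore
$$0\le X_t\le Y_t+R,\qquad R:=\int_0^{3T}\big(\varepsilon|w_s|+C_\varepsilon w_s^4\big)ds.$$
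Let $J=\mathbb E\int_0^{3T}|w_s|\,ds$. Then $\mathbb ER$ and $\mathbb EX_t$ are both at most $\varepsilon J+C_\varepsilon T^3$. By (12),
$$J=\mathbb EY_{3T}+2\int_0^{3T}\mathbb Ew_s^-\,ds\le C\varepsilon J+CT^{5/2}+C_\varepsilon T^3.$$
Choosing one small $\varepsilon$ shows that $J\le CT^{5/2}$. Since $Y_t^-\le R$, we get for every $\varepsilon>0$
$$\mathbb E|Y_t|\le\mathbb EY_t+2\,\mathbb ER\le C\varepsilon T^{5/2}+C_\varepsilon T^3.$$
Hence $\sup_{t\le3T}\mathbb E|Y_t|=o(T^{5/2})$ as $T\downarrow0$.

*Step 3: a second difference.* Let $A=\{r_T<0\}$. There is $c_0>0$ such that, for small $T$ and $v\in[T,3T]$,
$$\mathbb E[\mathbf 1_Ar_v]\le-e^{-2aT}\,\mathbb Er_T^-+CT\le-c_0\sqrt T.$$
By (13),
$$\mathbb E\big[\mathbf 1_A(Y_{3T}-2Y_{2T}+Y_T)\big]=\int_T^{2T}\mathbb E[\mathbf 1_A(w_{s+T}-w_s)]\,ds\le-c_0T^{5/2}+CT^3.$$
This contradicts Step 2. So $q(0)>1$, and $\beta>0$ by the continuity of $q$. $\square$

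Differentiability cannot be dropped. For $\kappa\ge1$, define the utility $u_\kappa$ by
$$u_\kappa'(c)=\frac\mu c\quad(c\le\mu),\qquad u_\kappa'(c)=\frac\mu{\mu+\kappa(c-\mu)}\quad(c\ge\mu).$$
It is smooth except at $\mu$, where $u''_\kappa(\mu+)=\kappa\,u_\kappa''(\mu-)$. The following proof iterates an estimate over shrinking scales, a device familiar from the regularity theory of free boundaries.

**Lemma 3.5.** *For all sufficiently large $\kappa$, we have $\beta(u_\kappa)=0$.*

*Proof.* After scaling, $S(y)=1-1/y$ for $y\le1$ and $S(y)=\kappa(1-1/y)$ for $y\ge1$. The constants below depend neither on $\kappa$ nor on the scale $\delta$ of Step 3.

*Step 1: fast saving.* Suppose that $\ell<0$, $\bar x>0$ and $P(\ell,\bar x)\le1$. Let $r>\ell$, $\eta\in(0,1]$ and $h=2\bar x/(\kappa\eta)$. Start at $(r,0)$ and put
$$\tau=\tau_\ell\wedge\inf\{t:p_t\le1+\eta\}.$$
Before $\tau$, the saving rate is at least $\kappa\eta/2$. On $\{\tau>h\}$ we would have $X_h\ge\bar x$ and $r_h>\ell$, hence $p_h\le1$ by (7). So $\tau\le h$ a.s., and (5) gives
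$$q(r)\le e^{|\ell|h}\Big(1+\eta+\big(q(\ell)-1\big)\,\mathbb P(\tau_\ell\le h)\Big).\tag{14}$$

*Step 2: $q(r)\to1$ as $\kappa\to\infty$, for every $r$.* Fix $\ell<\min(r,0)$ and let the rate start at $\ell$. Put $\theta=1/(2\psi(\ell))$, choose $T$ with $\mathbb E[D_T\psi(r_T)]\le1/2$, and take the initial capital $\bar x=T/\theta$. Wealth stays positive before $T\wedge\inf\{t:p_t\le\theta\}$. So (5) gives
$$P(\ell,\bar x)\le\theta\psi(\ell)+\tfrac12=1.$$
Since $\bar x$ does not depend on $\kappa$ and $q\le\psi$, the claim follows from (14) on letting $\kappa\to\infty$ and then $\eta\to0$.

*Step 3: choice of constants.* Let the rate start at $-\delta/2$. Let $\xi$ be the minimum of $N\delta^2$ and the exit time from $(-\delta,2\delta)$. As $\delta\to0$, the process $r_{\delta^2t}/\delta$ converges in law to $B_t=-\frac12+\tilde\sigma W_t$. For the exit time $\xi_B$ of $B$ from $(-1,2)$,
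$$\mathbb E\int_0^{\xi_B}B_t\,dt=\frac{\mathbb EB_{\xi_B}^3+1/8}{3\tilde\sigma^2}=\frac5{24\tilde\sigma^2}>0.$$
As $|U_\xi|\le2N\delta^3$, we have $\delta^{-3}(1-\mathbb ED_\xi)\to\mathbb E\int_0^{N\wedge\xi_B}B_t\,dt$. We can therefore fix $N$, and then $\varepsilon,\delta_0\in(0,1)$ with $2N\delta_0^3\le1$, such that
$$\mathbb ED_\xi\le1-\varepsilon\delta^3\qquad\text{for all }\delta\le\delta_0.$$

*Step 4: iteration.* We claim that, for large $\kappa$ and all $\delta\le\delta_0$,
$$q(-\delta)\le1+\varepsilon\delta^3\quad\Longrightarrow\quad q(-\delta/4)\le1+\varepsilon(\delta/4)^3.\tag{15}$$
Assume the left side. Start at $(-\delta/2,\bar x)$ with $\bar x=4N^2\delta^5$. Put $\theta=e^{-2N\delta^3}$ and $\tau=\xi\wedge\inf\{t:p_t\le\theta\}$. Since $|S(\theta)|\le4N\delta^3$, wealth is positive before $\tau$.

If $\tau<\xi$, then $D_\tau p_\tau\le\theta D_\tau\le D_\xi$. If $\tau=\xi$, then $p_\tau\le q(-\delta)$. Hence (5) yields
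$$P(-\delta/2,\bar x)\le(1+\varepsilon\delta^3)\,\mathbb ED_\xi\le1.$$

Now apply (14) with $\ell=-\delta/2$, $r=-\delta/4$ and $\eta=\varepsilon\delta^3/128$. Here $h=C\delta^2/\kappa$. For large $\kappa$ we have $h\le1$ and $\mathbb E\sup_{t\le h}|r_t-r|^2\le Ch$, so that $\mathbb P(\tau_\ell\le h)\le C/\kappa$. Thus
$$q(-\delta/4)\le1+\frac{\varepsilon\delta^3}{128}+\frac{C\delta^3}\kappa,$$
which proves (15).

By Step 2, the left side of (15) holds for $\delta=\delta_0$ if $\kappa$ is large. Induction gives $q(0)\le q(-4^{-n}\delta_0)\to1$. So $\beta(u_\kappa)=0$. $\square$

### 3.3 The set of all barriers

**Lemma 3.6.** *If saving functions $S_n$ converge pointwise to a strictly increasing saving function $S$, then $\beta(S_n)\to\beta(S)$.*

*Proof.* Fix $r$, $\varepsilon>0$ and $\ell<r$. By monotonicity, $S_n\to S$ locally uniformly. Since $S$ is strictly increasing, for large $n$ we have
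$$S_n(y)\le S(y')\quad\text{and}\quad S(y)\le S_n(y')\qquad\text{whenever }y>0,\ \ y+\varepsilon\le y'\le\psi(\ell).$$
Let $p^1,p^2$ belong to $S_n$ and $S$, in either order, with starting point $(r,0)$. Both are at most $\psi(\ell)$ before $\tau_\ell$. Lemma 2.3(a) with $\tau=\tau_\ell\wedge\inf\{t:p_t^2\le p_t^1+\varepsilon\}$ gives
$$p_0^2\le p_0^1+\varepsilon\psi(r)+\mathbb E[D_{\tau_\ell}\psi(\ell)].$$
By (3), the last term tends to $0$ as $\ell\to-\infty$. Hence $q_n\to q$ pointwise, which implies $\liminf\beta(S_n)\ge\beta(S)$.

Suppose that $\beta(S_n)\to\beta'>\beta(S)\ge0$ along a subsequence. Lemma 3.2 and (10) then give $q(r)\ge\chi_{\beta'}(r)>1$ for $r$ slightly below $\beta'$. This contradicts $\beta'>\beta(S)$. $\square$

Let $\underline\beta$ be the barrier of the saving function $y\mapsto y-1$, which corresponds to quadratic utility with unrestricted sign of consumption. It depends only on $a,\tilde b,\tilde\sigma$. By Lemmas 3.2 and 3.4, $0<\underline\beta<r^*$.

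**Proposition 3.7.** *Assume $b>0$.*

1. *Every utility satisfies $0\le\beta(u)<r^*$. If $u''(\mu)$ exists and is negative, then $\beta(u)>0$.*
2. *The barriers of regular utilities form exactly the interval $(0,r^*)$. The value $0$ is attained by $u_\kappa$ for all large $\kappa$.*
3. *Every prudent utility satisfies $\beta(u)\ge\underline\beta$. Every number in $(\underline\beta,r^*)$ is the barrier of a regular prudent utility.*
4. *For regular $u$, let $k_u(y)$ be the value of $u'u'''/(u'')^2$ at $c=I(y)$. If $u$ and $v$ are regular and $k_u\ge k_v$, then $\beta(u)\ge\beta(v)$.*
5. *The barrier $\beta(v_\gamma)$ of power utility does not depend on $\mu$ and is non-increasing in $\gamma$. It has a strictly positive limit as $\gamma\to\infty$, and $r^*-\beta(v_\gamma)\asymp\sqrt\gamma$ as $\gamma\to0$.*

*Proof.* Part 1 follows from Lemmas 3.2 and 3.4, since $S_u'(1)=-1/u''(\mu)$.

For part 5, the saving function of $v_\gamma$ is a positive multiple of
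$$\gamma(1-y^{-1/\gamma})=\int_0^{\log y}e^{-s/\gamma}\,ds.$$
This expression does not involve $\mu$ and increases with $\gamma$ to $\log y$. The claims follow from (8) and Lemmas 3.3, 3.4 and 3.6.

For part 2, the relation $u'(c)=S^{-1}(\mu-c)$ identifies the regular utilities with the increasing smooth diffeomorphisms $S:(0,\infty)\to(-\infty,\mu)$ satisfying $S(1)=0$. These form a convex set. By Lemma 3.6 their barriers form an interval, which lies in $(0,r^*)$ by part 1. Its supremum is $r^*$ by part 5. To find its infimum, fix $\kappa$ as in Lemma 3.5 and smooth $S_{u_\kappa}$ on shrinking neighbourhoods of $1$, keeping $S(1)=0$ and $S'>0$. By Lemma 3.6, the resulting barriers tend to $0$.

For part 3, if $u'$ is convex, then $I$ is convex and $S_u$ is concave. So $S_u(y)\le\lambda(y-1)$ for some $\lambda>0$, and (8) gives $\beta(u)\ge\underline\beta$. The regular prudent utilities correspond to the concave members of the convex set above. Their barriers thus form an interval, again with supremum $r^*$. The functions
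$$S_n(y)=\frac{n(y-1)}{n+y}+\frac1n\Big(1-\frac1y\Big)$$
are positive multiples of such members and converge to $y-1$. By Lemma 3.6, the infimum is $\underline\beta$.

For part 4, differentiation gives $k_u(y)=-yS_u''(y)/S_u'(y)$. Hence $S_u'/S_v'$ is non-increasing. Integrating from $1$ in both directions yields $S_u\le\lambda S_v$ with $\lambda=S_u'(1)/S_v'(1)$, and (8) applies. $\square$

The ratio in part 4 is the one used by Carroll and Kimball [5] in their study of concave consumption functions.

**Remark 3.8.** The barrier also describes the interest rates at which the household would trade. The inequality in the proof of Proposition 3.1 shows that $c^*$ is optimal among all $c\ge0$ with $\int pc\,d\nu\le\int pc^*\,d\nu$. So $Dp$ is a state-price density supporting $c^*$, and its short rate is $\rho/p$.

If $X_t=0$ and $r_t>\beta$, then $X=0$ and $p=1$ until the rate returns to $\beta$. On this interval the continuous martingale $Dp+\int_0^\cdot D\rho\,ds$ has finite variation, hence is constant, so $\rho=r$. Together with (9), this gives
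$$\rho_t/p_t=r_t\mathbf 1_{\{X_t=0\}}\in\{0\}\cup[\beta(u),\infty)\qquad\text{a.e.}$$
Black [4] models the option to hold currency by the short rate $\max(r_t,0)$. In the present storage economy, the short rate instead skips the interval $(0,\beta(u))$, which is non-empty for every regular utility.

**Example 3.9.** Take $a=1$, $\tilde\sigma=2$ and $\tilde b=4$, the parameters used in [7]. Then $b=2$, $\hat b=0$ and $\sigma=\sqrt2$. With $\mathcal N$ the standard normal distribution function, $z=r^*/\sqrt2$ solves
$$z+\frac{\mathcal N(z)}{\mathcal N'(z)+z\mathcal N(z)}=\sqrt2,$$
which gives $r^*\approx0.4936$ (compare Remark 2.1). At any rate $r\ge r^*$, no household saves, whatever its utility and wealth. At any rate $r\le0$, every household with a regular utility and no wealth saves. At each rate strictly between $0$ and $r^*$, some such households save and others consume their whole income.
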